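# Synthesizing POMDP Policies from an Optimal Oracle: Conditional Lower Bounds and a Matching Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to obtain a verified controller for a Partially Observable Markov Decision Process (POMDP) is to query a planner for actions, generalize its answers with Angluin's $L^*$, and model-check the result. Chakraborty et al. proved that this loop terminates for threshold-safety objectives when the planner follows a winning policy with a finite number $N$ of memory states. We show that, under standard assumptions, termination cannot be improved to time polynomial in the model and $N$, even if the planner always returns the unique optimal action. There are two obstacles. Unless P = NP, no such deterministic algorithm finds a finite-state controller with positive safety probability, even when the planner never fails. Unless NP = RP, no such algorithm certifies that a winning policy exists, even when the planner fails with probability at most $2^{-N}$.

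We remove the first obstacle with a more succinct kind of controller, and we determine the price of the second. Our randomized learner is polynomial in the model and $N$, and nearly linear in the ratio $\tau$ of the planner's settling time to its relative margin. The exponent of $\tau$ is optimal under the randomized Strong Exponential Time Hypothesis. A deterministic learner polynomial in all three parameters exists if and only if hitting sets for read-once branching programs can be constructed in polynomial time.

## 1 Introduction

POMDPs model a controller that acts in a stochastic environment and sees only part of its state. The *threshold-safety problem* asks for a policy that avoids bad states forever with probability greater than a given $\alpha$. This problem is undecidable [14]. Nevertheless, sampling-based planners often suggest good actions, and a given finite-state controller (FSC) can be model-checked in polynomial time.

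Chakraborty, Majumdar, Mathew, Mukherjee and Raskin [1] connect these two facts in their framework CPLUS. It runs $L^*$ [2], with a planner called the *action oracle* answering membership queries and a model checker replacing equivalence queries. Their relative completeness theorem states that CPLUS terminates if the oracle follows a winning policy that is representable by an FSC.

That theorem gives no running time. Since $L^*$ and model checking are both polynomial, the natural improvement would be an algorithm polynomial in the POMDP and in the number $N$ of nodes of the oracle's FSC. Undecidability does not preclude this: finding a winning $N$-node FSC is an NP search problem, and the algorithm may even query a solution. We show that the improvement is impossible under standard assumptions, and we identify the bound that replaces it. Theorems 1 and 2 hold for oracles that return the unique optimal action after every history, both for safety and for every discount factor.

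The first obstacle is that an oracle gives no answer on observation sequences that cannot occur. We prove that, unless P = NP, no FSC with positive safety probability can be found in polynomial time, even when the oracle is safe with probability 1 (Theorem 1).

The second obstacle is that the oracle's safety may depend on its reaction to a rare event. Unless NP = RP, one cannot even certify in polynomial time that a winning policy exists, whatever the format of the controller (Theorem 2).

We then show that these are the only two obstacles for randomized algorithms. The first disappears with *annotated controllers*, which can still be verified in polynomial time and executed in polynomial time per step. The second is measured by a parameter $\tau$: the time the oracle needs to become permanently safe, divided by its relative margin. We give a learner with expected time $\tau\cdot\mathrm{poly}(\|\mathcal P\|,N,\log\tau)$, where $\|\mathcal P\|$ is the input size (Theorem 3). Under the randomized Strong Exponential Time Hypothesis (SETH), $\tau$ cannot be replaced by $\tau^{1-\varepsilon}$ (Theorem 2). Finally, removing the randomness at polynomial cost is equivalent to a long-standing problem in pseudorandomness (Theorem 4).

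**Related Works.** The closest work is [1]. Other methods that learn or extract FSCs include [4, 11, 27]. Optimizing a controller of prescribed size is NP-hard [15, 25], but those results neither supply an oracle nor let the output exceed the prescribed size. We know of no earlier lower bound for threshold-safety synthesis with a regular optimal oracle.

Minimizing incompletely specified machines is NP-hard [19], and the smallest automaton consistent with a sample is hard to approximate [6, 20]. In those problems, a solution polynomial in the *input* is trivial to find. Theorem 1 excludes finding solutions polynomial in the input and the optimum together. Its proof uses Witsenhausen's link between side information and colouring [26], and amplification by graph products [13]. Annotated controllers are related to the nondeterministic filters of [28].

Theorem 2 combines the combination locks of conformance testing (see [18]) with the hidden-clause test of [17]. In conformance testing the lock is inside a black box, whereas here the model is known and determines the oracle. Making an oracle useless by simulating it is an idea from [3], and Unique-SAT is used similarly for reinforcement learning in [12].

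Answering equivalence queries by sampling goes back to [2]. We sample conditionally on failure, in place of the path sets of [10]. Hitting sets are related to deterministic black-box estimation in [8, 21], and the self-referential step of Theorem 4 is adapted from [9].

Proofs of the lemmas are given in the Appendix.

## 2 Preliminaries

A *POMDP* is a tuple $\mathcal P=(S,A,P,s_0,Z,O)$ with finite sets of states $S$, actions $A$ and observations $Z$, transition probabilities $P(s,a,s')$, initial state $s_0$, and observation function $O:S\to Z$. All actions are enabled in all states. An *instance* adds a set $\mathsf{Bad}\subseteq Z$, whose states are sinks, and a threshold $\alpha\in[0,1)$. Numbers are rational and written in binary, and $\|\mathcal P\|$ is the size of the instance.

A history $z_0a_0\ldots z_t$ is *valid* if its observations have positive probability under its actions. A *policy* $\sigma$ maps valid histories to actions. A *$\sigma$-path* of length $t$ is a state sequence $\pi=s_0\ldots s_t$ that has positive probability under $\sigma$. We write $\sigma(\pi)$ for the action played at its end. The *value* of $\sigma$ is $\mathrm{val}(\sigma)=\mathbb P^\sigma(\Box\neg\mathsf{Bad})$, and $\sigma$ is *winning* if $\mathrm{val}(\sigma)>\alpha$.

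For a Mealy machine $F$ and a nonempty input word $w$, let $F(w)$ be the last output of $F$ on $w$.

**Definition 1 (Finite-State Controller).** An FSC is a Mealy machine $F$ with inputs $Z$ and outputs $A$. It *realizes* $\sigma$ if $F(O(\pi))=\sigma(\pi)$ for every $\sigma$-path $\pi$. A policy is *$N$-regular* if an FSC with at most $N$ nodes realizes it.

**Definition 2 (Hitting Set).** A *$w$-program* is a layered deterministic automaton that reads $w$ bits in order and has at most $w$ nodes per layer. It is *dense* if it accepts at least half of $\{0,1\}^w$. A *hitting set* is a subset of $\{0,1\}^w$ that contains an accepted string of every dense $w$-program.

We use the following known results.

- **(F1)** [29] Unless P = NP, for no $\varepsilon>0$ can every $n$-vertex graph $G$ be coloured in polynomial time with at most $n^{1-\varepsilon}\chi(G)$ colours, where $\chi(G)$ is the chromatic number.
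- **(F2)** [24] If satisfiability of CNF formulas with at most one satisfying assignment can be decided in randomized polynomial time, then NP = RP.
- **(F3)** [5] Randomized SETH states that for every $\varepsilon>0$ there is $k$ such that $k$-SAT on $n$ variables has no bounded-error algorithm with time $O(2^{(1-\varepsilon)n})$. It implies the same statement for $k$-CNF formulas with at most one satisfying assignment.
- **(F4)** [2, 22, 23] Suppose we can evaluate a function computed by an unknown Mealy machine with $K$ nodes and input alphabet $\Sigma$. There is a deterministic learner whose hypotheses have at most $K$ nodes and grow strictly after each counterexample. If counterexamples have length at most $L$, its total time, including the total length of its queries, is $L\cdot\mathrm{poly}(K,|\Sigma|,|A|,\log L)$.
- **(F5)** [16] A hitting set can be computed in time $w^{O(\log w)}$.

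## 3 The Oracle-aided Synthesis Problem

An *action oracle* for $\sigma$ returns $\sigma(h)$ on a valid history $h$ and "don't care" on an invalid one. The oracle's own computation is free. A query may be given, at unit cost, as a one-step extension of an earlier query.

**Problem 1 (Oracle-aided threshold-safety).**

> **Input:** An instance, and an action oracle for a winning $N$-regular policy $\sigma$. The number $N$ is not given.
>
> **Output:** A controller whose policy is winning.

To state lower bounds that do not depend on the output format, we consider a weaker task. A *certifier* is an algorithm, possibly randomized, that receives an instance and an oracle for some policy, and never accepts if the instance has no winning policy. It *runs in time $t$* if, on every input of Problem 1, it accepts within $t$ steps with probability at least $1/2$. Every synthesis algorithm that returns only correct controllers, such as CPLUS, is a certifier.

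***Ideal Oracles.*** The planner in [1] optimizes a discounted penalty for entering $\mathsf{Bad}$. For $\lambda\in(0,1]$, define the *$\lambda$-risk* of a policy after a history as the expectation of $\lambda^{d-1}$, where $d$ is the number of further steps until $\mathsf{Bad}$ is entered. Safe runs contribute 0. The 1-risk is the failure probability, and for $\lambda<1$ minimizing the $\lambda$-risk is the planner's objective.

**Definition 3 (Ideal Policy).** A policy $\sigma$ is *ideal* if the following holds for every $\lambda\in(0,1]$ and every valid history $h$ that does not end in a sink: each policy that differs from $\sigma$ at $h$ has strictly larger $\lambda$-risk after $h$.

Switching to $\sigma$ at the first deviation can only lower the risk of a policy. An ideal policy is therefore optimal for all $\lambda$, and outside the sinks every exact planner must answer as it does.

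***Settling Cost.*** A $\sigma$-path is *settled* if neither it nor any $\sigma$-path extending it visits $\mathsf{Bad}$. Let $\mu_T$ be the probability that the path of length $T$ produced by $\sigma$ is not settled. This probability is nonincreasing in $T$.

**Definition 4 (Settling Cost).** The *relative margin* at time $T$ and the *settling cost* of $\sigma$ are
$$\gamma_T=1-\frac{\mu_T}{1-\alpha},\qquad \tau=\min\Big\{\frac{T+1}{\gamma_T}\ :\ T\ge0,\ \gamma_T>0\Big\}.$$

If an FSC realizes $\sigma$, its product with $\mathcal P$ is a finite Markov chain. Almost every run enters a bottom component of this chain, and each bottom component is either entirely bad or entirely safe. Hence $\mu_T\to1-\mathrm{val}(\sigma)$, and $\tau$ is finite on every input of Problem 1. If $\mathrm{val}(\sigma)=1$, then $\tau=1$.

*Remark 1.* We define settling through hidden states because beliefs need not settle. Suppose the first step leads, with equal probability, to a safe sink or to a state with the same observation that fails with probability $1/2$ per step. Half of the runs are safe, but none reaches a belief from which safety is certain. Thus Lemma 2 of [1] does not hold as stated. The finite-memory theorem derived from it remains true by [7], and we use neither statement.

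## 4 Lower Bounds

### Finite-State Controllers

**Theorem 1.** *Unless P = NP, no deterministic algorithm solves Problem 1 with an FSC as output in time $\mathrm{poly}(\|\mathcal P\|,N)$. This holds even for $\alpha=0$, two actions, four observations, and an ideal oracle of value 1.*

Let $G=(V,E)$ be a graph with $n\ge2$ ordered vertices, none of them isolated, and let $k\ge1$. The POMDP $\mathcal P_{G,k}$ has actions $\{0,1\}$ and observations $\{0,1,?,\bot\}$, where $\bot$ is bad. It repeats the following *round* forever.

1. It draws $i\in\{1,\ldots,k\}$ and $v_1,\ldots,v_k\in V$ uniformly and independently, and then a uniform neighbour $u$ of $v_i$.
2. It displays $v_1,\ldots,v_k$ bit by bit, with $\lceil\log_2n\rceil$ bits each.
3. It displays a *question* bit by bit: the index $i$ on $\lceil\log_2k\rceil$ bits, followed by the endpoints of the edge $\{v_i,u\}$ in increasing order.
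4. It displays "?".

At "?", the correct action is 0 if $v_i<u$ and 1 otherwise. At all other steps it is 0. A wrong action leads to the bad sink. The initial state displays "?" and has correct action 0.

The POMDP has size polynomial in $n$ and $k$. Indeed, it can draw $(i,v_i,u)$ at the start of the round, draw every other $v_j$ just before displaying it, and then forget that $v_j$.

The observations determine the correct action. The policy $\sigma_{G,k}$ that always plays it is therefore ideal, has value 1, and is computable in polynomial time. A planner needs only one sample from the current belief and one step of lookahead to compute it. Its memory requirement, however, is governed by $\chi(G)$.

**Lemma 1.** *The policy $\sigma_{G,k}$ is $N$-regular for $N=32kn^2\chi(G)^k$.*

**Lemma 2.** *From an FSC for $\mathcal P_{G,k}$ with $K$ nodes and positive value, one can compute in time $\mathrm{poly}(n^k,K)$ a colouring of $G$ with at most $K^{1/k}\ln n+1$ colours.*

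*Proof (of Theorem 1).* Suppose an algorithm runs in time $(\|\mathcal P\|N)^c$ for an integer $c\ge1$. Choose an absolute integer constant $d$ such that $\|\mathcal P_{G,k}\|\cdot32kn^2\le(kn)^d$, and set $k=4cd$.

Given $G$, remove its isolated vertices and run the algorithm on $\mathcal P_{G,k}$, answering its queries with $\sigma_{G,k}$. Since $k$ is constant, this takes time polynomial in $n$. By Lemma 1, the output has $K\le(kn)^{cd}\chi(G)^{ck}$ nodes, so
$$K^{1/k}\le(kn)^{1/4}\chi(G)^c.$$
For large $n$, Lemma 2 gives a colouring with at most $n^{1/2}\chi(G)^c$ colours. It also uses at most $n$ colours. The number of colours is thus at most
$$\big(n^{1/2}\chi(G)^c\big)^{1/c}\cdot n^{1-1/c}=n^{1-1/(2c)}\chi(G).$$
By (F1), P = NP. ∎

### Arbitrary Controllers

**Theorem 2.** *The following hold even for ideal oracles and POMDPs with two actions and six observations.*

1. *Unless NP = RP, no certifier runs in time $\mathrm{poly}(\|\mathcal P\|,N)$. This is true for every fixed rational $\alpha\in[0,1)$, and even if $\mathrm{val}(\sigma)\ge1-2^{-N}$.*
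2. *Under randomized SETH, no certifier runs in time $\tau^{1-\varepsilon}\cdot\mathrm{poly}(\|\mathcal P\|,N)$ for any $\varepsilon\in(0,1)$.*

We construct a POMDP in which winning requires a satisfying assignment of a formula. The difficulty is that the optimal oracle must not disclose the assignment, even on histories that it would never produce itself. We therefore make it optimal to wait until the environment displays the assignment by chance.

Let $\varphi$ be a CNF formula with $n\ge1$ variables and $m\ge1$ clauses, and let $M=\max(n,m)$. Choose $\delta>0$ and $\beta\ge0$ with $q:=\delta+\beta\le1/2$. The POMDP $\mathcal P_\varphi$ has actions $\{0,1\}$, an observable bad sink $\bot$, and an observable safe sink $\top$. Outside the sinks it alternates between a *checkpoint*, which displays "?", and a *round* of $n$ steps. Each round produces a word $y\in\{0,1\}^n$ in one of two ways.

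- In a *listening round*, step $j$ displays a fresh fair bit $y_j$. Action 0 continues, and action 1 leads to $\bot$.
- In a *reciting round*, every step displays "#", and $y_j$ is the action played at step $j$.

At the start of every round, the POMDP secretly draws a position $i$ and a clause, uniformly and independently. It records $y_i$ and whether $y$ satisfies the clause. These records are used as follows.

- At a checkpoint, action 0 (*listen*) leads to $\bot$ with probability $\delta$, to $\top$ with probability $\beta$, and otherwise to a listening round.
- At a checkpoint, action 1 (*recite*) leads to $\bot$ if the last word falsified its clause, and otherwise to a reciting round.
- A reciting round retains the position $i'$ and the bit recorded in the preceding round. If the action at step $i'$ differs from that bit, the next state is $\bot$.

The initial state is a checkpoint at which *recite* leads to $\bot$. A state holds a step number, two positions, a clause and a constant number of bits, so there are $O(n^3m)$ states.

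Let $\sigma_\varphi$ be the following policy. At a checkpoint, it recites exactly when there is a last word and that word satisfies $\varphi$. In a reciting round, it copies the preceding word. Elsewhere it plays 0. Each oracle query can be answered from $\varphi$ in time $\mathrm{poly}(n,m)$, without searching for an assignment. Put
$$p=2^{-n},\qquad \eta=1-(1-q)(1-p),\qquad r=\delta/\eta.$$

**Lemma 3.** *Suppose $\varphi$ has exactly one satisfying assignment and $r<1/M$. Then $\sigma_\varphi$ is ideal, $(2n+2)$-regular, and has value $1-r$. Moreover, $\mu_{t(n+1)}\le r+(1-\eta)^t$ for all $t\ge0$.*

**Lemma 4.** *If $\varphi$ is unsatisfiable, every policy in $\mathcal P_\varphi$ has value at most $\beta/q$.*

*Proof (of Theorem 2).* Let $\varphi$ have at most one satisfying assignment, and put $N=2n+2$. In both parts we run the certifier on $\mathcal P_\varphi$ with oracle $\sigma_\varphi$, and stop it at the time bound that applies when $\varphi$ is satisfiable.

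1\. Take $\beta=0$ and $\delta=2^{-n-N-m}$. Since $\eta\ge p$, we have $r\le2^{-N-m}<1/M$. If $\varphi$ is satisfiable, Lemma 3 gives an ideal oracle of value at least $1-2^{-N}$, which exceeds $\alpha$ for large $n$. The certifier then accepts with probability at least $1/2$. If $\varphi$ is unsatisfiable, every policy has value 0 by Lemma 4, and the certifier never accepts. By (F2), NP = RP.

2\. Fix any rational $\theta\in[0,1]$ and take
$$q=2^{-\lfloor\theta n\rfloor-1},\qquad \delta=\frac q{2M},\qquad \beta=q-\delta,\qquad \alpha=\frac\beta q=1-\frac1{2M}.$$
If $\varphi$ is unsatisfiable, no policy is winning by Lemma 4.

Suppose $\varphi$ is satisfiable. Since $\eta\ge q$, we have $r\le1/(2M)$, so Lemma 3 applies. From $q\le1/2$ and $p\le2q$ we obtain
$$1-\frac r{1-\alpha}=1-\frac q\eta=\frac{(1-q)p}{q+(1-q)p}\ge\frac p{6q}.$$
Let $t=\lceil q^{-1}\ln(24Mq/p)\rceil$ and $T=t(n+1)$. Then
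$$\gamma_T\ge\frac p{6q}-2Me^{-qt}\ge\frac p{12q}.$$
So $\sigma_\varphi$ is winning, with $T\le2^{\theta n}\mathrm{poly}(n,m)$ and $1/\gamma_T\le12\cdot2^{(1-\theta)n}$. In particular, $\tau\le2^n\mathrm{poly}(n,m)$.

The certifier therefore decides $\varphi$ in time $2^{(1-\varepsilon)n}\mathrm{poly}(n,m)$ with one-sided error. For every fixed clause width this is $O(2^{(1-\varepsilon/2)n})$, contradicting (F3). ∎

*Remark 2.* Part 2 holds along the whole trade-off between time and margin. The choice $\theta=0$ gives polynomial $T$, and $\theta=1$ gives a constant relative margin. The choice $\theta=1/2$ shows that the product of $T$ and $1/\gamma_T$ cannot be replaced by their sum.

*Remark 3.* Unlike Theorem 1, this result does not rely on "don't care" answers. The FSC built in the proof of Lemma 3 plays 0 until it reads a factor $?y?$ with $y$ satisfying $\varphi$. Its output on any observation sequence can thus be computed efficiently from $\varphi$. Theorem 2 remains true if the certifier may also evaluate this FSC on arbitrary sequences.

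## 5 A Matching Learner

Theorem 1 forces a change of output format. We let the learned machine read states, and we require its decisions to depend only on observations.

For a Mealy machine $C$ with inputs $S$ and outputs $A$, a *$C$-path* is a sequence $s_0\ldots s_t$ with $P(s_j,C(s_0\ldots s_j),s_{j+1})>0$ for all $j<t$. These paths correspond to the paths of a finite Markov chain $\mathcal P\times C$. Its states are pairs of a POMDP state and the node of $C$ that is about to read it.

**Definition 5 (Annotated Controller).** The machine $C$ is an *annotated controller* if $C(\pi)=C(\pi')$ for all $C$-paths $\pi,\pi'$ with $O(\pi)=O(\pi')$.

This condition is checked in polynomial time by exploring the pairs of states of $\mathcal P\times C$ that are reachable with equal observation sequences. A violation yields two witnessing paths of polynomial length.

To execute an annotated controller, one maintains the set of states of $\mathcal P\times C$ compatible with the observations so far. All of them prescribe the same action, so no access to the hidden state is needed. This takes $|S|\cdot|C|$ bits of memory and polynomial time per step, whereas an FSC takes constant time. The value of the resulting policy is the safety probability of $\mathcal P\times C$, which is computable in polynomial time.

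**Theorem 3.** *There is a randomized algorithm for Problem 1 with the following properties.*

- ***(Correctness)*** *For any oracle, it returns only winning annotated controllers.*
- ***(Complexity)*** *If $\sigma$ is winning and $N$-regular, it returns a controller with at most $|S|N+2$ nodes, after at most $|S|N+2$ model-checking queries, in expected time $\tau\cdot\mathrm{poly}(\|\mathcal P\|,N,\log\tau)$. It needs neither $N$ nor $\tau$ as input.*

*If it may instead evaluate an $N$-node FSC realizing $\sigma$ on all observation sequences, it returns a winning FSC with at most $N$ nodes within the same expected time.*

***Action Queries.*** Define $g:S^+\to A$ by $g(\pi)=\sigma(\pi)$ on $\sigma$-paths, and by a fixed default action on all other words. We can evaluate $g(\pi)$ with at most one action query per letter.

A Mealy machine with $K=|S|N+2$ nodes computes $g$. It stores the last state and the node in which the oracle's FSC read that state's observation. These determine the last action, and hence the possible next states. It also has an initial node and a node for words that are not $\sigma$-paths.

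We run the learner of (F4) on $g$. A hypothesis $C$ *disagrees* on a word if $C$ and $g$ differ on some nonempty prefix of it. Such a prefix is a counterexample for the learner. By induction on the length:

$(*)$ *A $C$-path on which $C$ does not disagree is a $\sigma$-path with the same actions and the same probability.*

***Model-checking Queries.*** We first test whether $C$ is an annotated controller. If it is not, $C$ disagrees on one of the two witnessing paths. Otherwise, by $(*)$, $\sigma$ would play two different actions after the same history.

If $C$ passes this test, we compute the probability $f(x)$ of reaching $\mathsf{Bad}$ from each state $x$ of $\mathcal P\times C$. If $f(x_0)<1-\alpha$ at the initial state $x_0$, we return $C$.

***Counterexample Search.*** Suppose $f(x_0)\ge1-\alpha$, and let $P^C$ be the transition matrix of $\mathcal P\times C$. Conditioning on eventual failure gives a Markov chain on the states with $f>0$, with transitions
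$$\widehat P(x,x')=P^C(x,x')\,f(x')/f(x).$$
A *$T$-probe* samples $T$ steps of this chain from $x_0$, and then appends a fixed shortest path from the last state to $\mathsf{Bad}$. It *succeeds* if $C$ disagrees on the resulting path.

**Lemma 5.** *A $T$-probe succeeds with probability at least $\gamma_T$.*

The search runs in phases $j=0,1,2,\ldots$ and stops at the first success. For each $i\le j$, phase $j$ makes $2^{j-i}$ independent probes with $T=2^i-1$.

*Proof (of Theorem 3).* Correctness follows from the two tests that precede every return. By (F4), there are at most $K$ hypotheses, each with at most $K$ nodes.

Let $T^*$ attain $\tau$, and write $\gamma^*=\gamma_{T^*}$. Let $i^*$ be least with $2^{i^*}\ge T^*+1$, so that $2^{i^*}\le2\tau\gamma^*$. Put $j_0=\lceil\log_2(4\tau)\rceil$, which is at least $i^*$.

Every phase $j\ge j_0$ makes at least $2^{j-i^*}\ge2/\gamma^*$ probes with $T\ge T^*$. By Lemma 5 and the monotonicity of $\gamma_T$, it fails with probability at most $e^{-2}$. The last phase $J$ of a search therefore satisfies $\mathbb P(J\ge j_0+d)\le e^{-2d}$ for all $d\ge0$.

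A search takes $2^J\mathrm{poly}(\|\mathcal P\|,N,J)$ steps, and each sampled transition takes expected polynomial time. The counterexample has length at most $2^J+|S|K$. By (F4), the learner's time is bounded by a polynomial plus one term of the same form per search. Since $2e^{-2}<1$ and $2^{j_0}\le8\tau$, each term has expectation $\tau\cdot\mathrm{poly}(\|\mathcal P\|,N,\log\tau)$.

For the last statement, apply (F4) directly to the given FSC over the alphabet $Z$. Every hypothesis is then an FSC with at most $N$ nodes. Property $(*)$ and the remaining argument are unchanged. ∎

In particular, an oracle of value 1 yields a winning annotated controller in expected polynomial time. This includes all the instances of Theorem 1.

### Deterministic Learners

Apart from its oracle, CPLUS uses no randomness. We now characterize when the randomness in Theorem 3 can be removed.

**Theorem 4.** *The following are equivalent.*

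1. *A hitting set for $w$-programs can be computed deterministically in time $\mathrm{poly}(w)$.*
2. *A deterministic algorithm solves Problem 1, with an annotated controller as output, in time $\mathrm{poly}(\|\mathcal P\|,N,\tau)$.*
3. *A deterministic certifier runs in time $\mathrm{poly}(\|\mathcal P\|,N,\tau)$.*

*With quasi-polynomial time in place of polynomial time, statement 2 holds unconditionally.*

To our knowledge, statement 1 is open. The proof uses two lemmas.

**Lemma 6.** *The counterexample search can be made deterministic, using hitting sets for values $w\le\mathrm{poly}(\|\mathcal P\|,N,\tau)$. Its time is polynomial in $\|\mathcal P\|$, $N$, $\tau$ and the time needed to compute these sets.*

**Lemma 7.** *Assume statement 3. There is a deterministic procedure $\mathsf{Test}_w(\varphi)$, with time $\mathrm{poly}(w,|\varphi|)$, that accepts or rejects a CNF formula $\varphi$ and outputs a set $Q(\varphi)\subseteq\{0,1\}^w$. It rejects every unsatisfiable formula. If it rejects a satisfiable formula, then $Q(\varphi)$ is a hitting set.*

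*Proof (of Theorem 4).* Lemma 6 gives $1\Rightarrow2$. With (F5), it also gives the unconditional bound. For $2\Rightarrow3$, verify the returned controller and accept if it is winning.

For $3\Rightarrow1$, fix $w$. There are at most $w^{2w^2}2^w\le2^{3w^3}$ different $w$-programs. By a union bound, some list of $\ell=3w^3+1$ strings is a hitting set.

Whether a given program is dense can be decided in polynomial time by dynamic programming. For a list $Y$ of $\ell$ strings, the Cook–Levin theorem therefore gives, in polynomial time, a formula $\psi_Y$ that is satisfiable exactly when $Y$ is *not* a hitting set. Call $Y$ *plausible* if $\mathsf{Test}_w(\psi_Y)$ rejects. Every list that is a hitting set is plausible, so a plausible list exists.

Plausibility is decidable in polynomial time. Thus, for each bit string $z$ of length at most $\ell w$, we can construct a formula $\xi_z$ that is satisfiable exactly when $z$ is a prefix of a plausible list.

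Start with the empty string $z$ and repeat the following $\ell w$ times: append 0 if $\mathsf{Test}_w(\xi_{z0})$ accepts, and append 1 otherwise. Let $Y$ be the resulting list, and run $\mathsf{Test}_w(\psi_Y)$. Output the union of $Y$ and the sets $Q(\cdot)$ of all these calls. This takes time $\mathrm{poly}(w)$.

If some call rejected a satisfiable formula, the output contains a hitting set by Lemma 7. Otherwise all calls were correct. Then $Y$ is plausible, so the last call rejected and $\psi_Y$ is unsatisfiable. Hence $Y$ is a hitting set. ∎

## 6 Conclusion and Future Work

Under standard assumptions, the relative completeness theorem of [1] cannot be strengthened to a bound polynomial in the model and the oracle's memory. A better planner would not change this, since Theorems 1 and 2 already use the unique optimal one. With annotated controllers, the remaining cost is the parameter $\tau$, and its optimal exponent is 1 under randomized SETH.

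Several questions remain. Theorem 1 excludes polynomial time, but we do not know whether finding an FSC from an oracle of value 1 requires exponential time. We also do not know whether an oracle that returns exact values as well as actions escapes Theorem 2. Finally, our learner has not been implemented, and it would be useful to compare conditioned probes with enumerated counterexamples in practice.

## A Missing Proofs from Section 4

*Proof (of Lemma 1).* Fix a colouring with $\chi=\chi(G)\ge2$ colours. The FSC stores the colours of the vertices $v_j$ completed in the current round, which gives at most $2\chi^k$ possibilities. It also stores the bits read so far of the current vertex or question, which gives at most $2^{\lceil\log_2k\rceil+2\lceil\log_2n\rceil+1}\le16kn^2$ possibilities.

The endpoints of the displayed edge have different colours, so the stored colour of $v_i$ identifies it. At "?", the FSC answers and clears its memory. It plays 0 at all other steps and at the initial "?". ∎

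*Proof (of Lemma 2).* Call a node *good* if the FSC, starting a round in that node, plays correctly for every outcome of the round. Each outcome has probability at least $1/(kn^{k+1})$. If no node were good, every round would fail with at least this probability, and the value would be 0. Find a good node by exhaustive search.

Partition $V^k$ into at most $K$ classes according to the node reached from the good node after reading the tuple. Suppose $v$ and $v'$ lie in the same class and $\{v_i,v'_i\}\in E$. The question $(i,\{v_i,v'_i\})$ can follow either tuple. Its correct answers in the two cases differ, but the FSC gives the same answer, a contradiction. So every coordinate projection of a class is an independent set.

Let $U\subseteq V$ be nonempty. Some class contains at least $|U|^k/K$ tuples of $U^k$. These tuples lie in the product of their $k$ projections. One projection is therefore an independent subset of $U$ of size at least $|U|/K^{1/k}$, and it can be found by enumeration.

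Starting with $U=V$, give such a subset a new colour, remove it, and repeat. After $t$ steps, at most $n\exp(-t/K^{1/k})$ vertices remain. This is less than 1 once $t>K^{1/k}\ln n$. ∎

*Proof (of Lemma 3).* Let $x^*$ be the satisfying assignment. The *immediate risk* of an action after a valid history is the conditional probability that the next state is $\bot$. We compute it for all valid histories outside the sinks, including those that $\sigma_\varphi$ does not produce.

- At a checkpoint, *listen* has immediate risk $\delta$. The clause of the last round has not yet affected any observation, so it is still uniform. Hence *recite* has immediate risk 0 if the last word is $x^*$, and at least $1/m$ otherwise. At the initial checkpoint it has risk 1.
- In a listening round, actions 0 and 1 have immediate risks 0 and 1.
- At step $j$ of a reciting round, copying the preceding word has immediate risk 0. Given the history, the retained position is uniform over all positions except those at which the controller has already deviated in this round. Position $j$ is not excluded, so deviating has immediate risk at least $1/n$.

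Thus $\sigma_\varphi$ runs no risk inside a round. From a checkpoint with last word $x^*$, it recites $x^*$ forever and never fails. From any other checkpoint, its failure probability $R$ satisfies $R=\delta+(1-q)(1-p)R$, so $R=r$. Consequently its value is $1-r$, and its $\lambda$-risk after any valid history outside the sinks is at most $r$.

The $\lambda$-risk of any policy is at least the immediate risk of its first action. With one exception, an action that differs from $\sigma_\varphi$ has immediate risk at least $1/M>r$. The exception is *listen* after the word $x^*$, which has immediate risk $\delta>0$ where $\sigma_\varphi$ has risk 0. Hence $\sigma_\varphi$ is ideal.

An FSC realizing $\sigma_\varphi$ first plays 0 while it waits for the factor $?x^*?$. This takes $n+1$ nodes for the number of bits matched since the last "?", and one mismatch node, which is also the initial node. From the final "?" of that factor onwards, it plays 1 on "?" and cycles through the bits of $x^*$ on "#". This takes $n$ further nodes.

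Finally, a $\sigma_\varphi$-path of length $t(n+1)$ is settled if it has reached $\top$ or displayed $x^*$. Otherwise it has either reached $\bot$, or completed $t$ listening rounds without displaying $x^*$. These two events have probabilities at most $r$ and $(1-\eta)^t$. ∎

*Proof (of Lemma 4).* At each checkpoint, *listen* enters a sink with probability $q$. Since every word falsifies some clause, *recite* enters a sink with probability at least $1/m$. So a sink is reached almost surely, and the value is the probability of reaching $\top$.

Let $\nu$ be the expected number of *listen* actions. The probability of entering a sink through such an action is $q\nu\le1$. The probability of reaching $\top$ is therefore $\beta\nu\le\beta/q$. ∎

## B Missing Proofs from Section 5

*Proof (of Lemma 5).* Let $\pi$ be a path of length $T$ in $\mathcal P\times C$, with last state $x$ and probability $P^C(\pi)$. The factors $f$ telescope, so the probe samples $\pi$ with probability
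$$P^C(\pi)\,\frac{f(x)}{f(x_0)}\le\frac{P^C(\pi)}{1-\alpha}.$$
Suppose the probe samples $\pi$ and does not succeed. By $(*)$, the whole probe path is a $\sigma$-path that visits $\mathsf{Bad}$. Thus $\pi$ is an unsettled $\sigma$-path of length $T$, and its probability under $\sigma$ is $P^C(\pi)$.

Summing over these paths, the probe fails with probability at most $\mu_T/(1-\alpha)=1-\gamma_T$. ∎

*Proof (of Lemma 6).* Let $X$ be the number of states of the conditioned chain. For $D=1,2,4,\ldots$, do the following until a disagreement is found.

Set $b=\lceil\log_2(2XD)\rceil$. In each row of $\widehat P$, round the entries down to multiples of $2^{-b}$ and give the remaining mass to one successor in the original support. This changes the row by at most $X2^{-b}\le1/(2D)$ in total variation. A transition of the rounded chain is determined by $b$ bits. For $T<D$, a string of $2D^2b$ bits therefore determines $2D$ rounded $T$-probes, with $Db$ bits reserved for each.

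Put $w=\max(2D^2b,\ XD2^b+1)$. For every $T<D$ and every string of a hitting set for $w$-programs, run the probes that the string determines.

We show that this succeeds once $D\ge\max(\tau,K)$. Take $T^*$ and $\gamma^*$ as in the proof of Theorem 3, and note that $T^*<\tau\le D$. Rounding changes the distribution of a $T^*$-probe by at most $T^*/(2D)\le\gamma^*/2$. By Lemma 5, a rounded probe succeeds with probability at least $\gamma^*/2\ge1/(2D)$. On a uniform string, one of the $2D$ probes succeeds with probability at least $1-e^{-1}>1/2$.

The successful strings are accepted by a $w$-program. It stores the current state of the chain, the current node of the machine for $g$, and the bits read so far for the current transition. It has one more node per layer, recording that a disagreement has occurred. The appended shortest path depends only on the last state of the chain, so the stored data determine whether $C$ disagrees on it.

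This program is dense, so the hitting set contains a successful string. The program is used only in the analysis, and the algorithm does not need to know it. ∎

*Proof (of Lemma 7).* Let $\varphi$ have $n$ variables. Consider the following POMDP with actions $\{0,1\}$ and threshold 0. After its initial state, it displays $w$ independent fair bits and ignores the actions. It then runs rounds of $n$ steps forever, with a blank observation. In each round it secretly draws a uniform clause, and it enters the bad sink if the $n$ actions of the round falsify that clause. If $\varphi$ is unsatisfiable, every policy has value 0.

Suppose $x^*$ satisfies $\varphi$ and $B$ is a dense $w$-program. Let $\sigma_B$ play $x^*$ in every round if $B$ accepts the displayed string, and play 0 on all other histories. This policy is $N$-regular with $N=O(w^2+n)$. It has $\mu_w\le1/2$, so it is winning and $\tau\le2(w+1)$. The deterministic certifier therefore accepts with oracle $\sigma_B$ within a bound $t=\mathrm{poly}(w,|\varphi|)$ that does not depend on $B$ or $x^*$.

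The procedure $\mathsf{Test}_w(\varphi)$ runs the certifier for $t$ steps with the oracle of the policy that always plays 0. It accepts exactly when the certifier does. Let $Q(\varphi)$ consist of the complete $w$-bit strings displayed in the valid histories that were queried. By the definition of a certifier, unsatisfiable formulas are rejected.

Suppose $\varphi$ is satisfiable and $Q(\varphi)$ is not a hitting set. Choose a dense $B$ that rejects every string in $Q(\varphi)$. The oracle for $\sigma_B$ gives the same answers as the all-zero oracle on all queries of this run. Since the certifier is deterministic, the two runs coincide for $t$ steps. Hence $\mathsf{Test}_w(\varphi)$ accepts. ∎
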